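\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Memory Thresholds for the Communication Cost of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In majority consensus, $n$ nodes with $s$ memory states each must learn which of two bits was initially more common. Nodes act at the rings of Poisson clocks and pay one unit whenever they choose to contact a random partner. We consider deterministic transition rules, which may depend on $n$, and a majority whose initial advantage is at least a fixed constant.

Write $L=\log_2\log_2 n$. Fanti, Holden, Peres and Ranade showed that the number of states needed for cost $O(n)$ lies between $L-O(1)$ and $O(L^3)$. For $s=o(L^3)$, the best known cost was the $O(n\log(n)/s)$ bound of Br\^anzei and Peres.

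We prove that the number of states needed for cost $O(n)$ is $\Theta(L\log L)$. We also prove that for $L+\log_2 L\le s\le 2L-\log_2 L$, the optimal cost is $\Theta(n\log^2(n)/2^s)$. Both of our protocols terminate on the majority bit in time $O(\log n)$ with high probability.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP} describes a large group of anonymous finite automata that compute by meeting in random pairs. A central task is consensus: each node receives a bit, and all nodes should end up holding the more common one. If the majority has a constant advantage, three states suffice to do this in time $O(\log n)$ with $O(n\log n)$ meetings~\cite{AAE}. When opening a connection is expensive, one would like to use extra memory to avoid most of these meetings.

We work in the asynchronous model of Fanti, Holden, Peres and Ranade~\cite{FHPR}. A protocol has a set $S$ of at most $s$ states. Each state carries a \emph{belief} in $\{0,1\}$ and is either \emph{silent} or \emph{communicating}. A node with input $b$ starts in a state $I_b$ with belief $b$. The nodes have independent Poisson clocks of rate one. When the clock of a node in a silent state $\alpha$ rings, the node moves to a state $g(\alpha)$. If $\alpha$ is communicating, the node instead contacts a uniformly random other node, say in state $\beta$, and the two move to the pair of states $\Lambda(\alpha,\beta)$. The maps $g$ and $\Lambda$ are deterministic and may depend on $n$.

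The \emph{advantage} of an input is the fraction of nodes with the majority bit minus the fraction with the minority bit. \emph{Consensus} is reached at the first time from which all beliefs equal the majority bit forever. The \emph{cost} is the number of communications up to that time. A state is \emph{terminal} if it is silent and no transition changes it. \emph{Terminal consensus} means that all nodes are in terminal states with the correct belief. Throughout, $\log$ is in base two, w.h.p.\ means with probability $1-o(1)$, and
\[
L=\log\log n .
\]

For a constant advantage, \cite{FHPR} achieves cost $O(n)$ with $O(L^3)$ states in time $\widetilde O(\log n)$, and proves that the cost is $\Omega(n\log(n)/s)$ when $s<L-O(1)$. Br\^anzei and Peres~\cite{BP} achieve cost $O(n\log(n)/s)$ in time $O(\log n)$ for $s=O((\log n)^\theta)$, where $\theta<1/2$. For $s$ between $L$ and $o(L^3)$, these results leave a gap of a factor $(\log n)^{1-o(1)}$ in the cost.

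Our main theorem improves the bound of~\cite{BP} as soon as $s-L-\log L\to\infty$, and it reduces the memory needed for linear cost from $O(L^3)$ to $O(L\log L)$.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix $\rho\in(0,1)$. There is a constant $C=C(\rho)$ such that for large $n$, some protocol with at most $s$ states does the following. On every input with advantage at least $\rho$, w.h.p.\ it reaches terminal consensus within time $C\log n$, using in total at most
\begin{itemize}
\item[(a)] $Cn\bigl(\log^2(n)/2^s+L\bigr)$ communications, if $s\ge L+\log L$;
\item[(b)] $Cn$ communications, if $s\ge CL\log L$.
\end{itemize}
\end{theorem}

The next theorem shows that, up to constant factors, the cost in (a) is optimal for $s\le 2L-\log L$ and the memory in (b) is optimal.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$. There is a constant $c=c(\rho)>0$ such that the following holds for large $n$ and all $K\ge1$. Suppose that on every input with advantage at least $\rho$, a protocol with at most $s$ states reaches consensus at cost at most $Kn$ with probability at least $1/2$. Then
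\begin{itemize}
\item[(a)] $K\ge c\min\{\log(n)/s,\ \log^2(n)/2^s\}$, if $s\le 2L-\log L$;
\item[(b)] $sK\ge cL\log L$.
\end{itemize}
\end{theorem}

\begin{remark}
The table compares bounds on the cost per node.
\begin{center}\upshape
\begin{tabular}{lll}
Number of states & Upper bound of~\cite{BP} & This paper\\ \hline
$s\le L+\log L$ & $O(\log(n)/s)$ & $\Omega(\log(n)/s)$\\
$L+\log L\le s\le 2L-\log L$ & $O(\log(n)/s)$ & $\Theta(\log^2(n)/2^s)$\\
$2L-\log L\le s< CL\log L$ & $O(\log(n)/s)$ & $O(L)$\\
$CL\log L\le s=o(L^3)$ & $O(\log(n)/s)$ & $O(1)$
\end{tabular}
\end{center}
The protocol of~\cite{BP} is described with fair coins and a randomized start. Our statements, like those of~\cite{FHPR}, concern deterministic rules started from $I_0$ and $I_1$.
\end{remark}

\paragraph{Algorithms}
Theorem~\ref{thm:main}(a) uses the \emph{ladder protocol}, which has integer parameters $m$ and $D$. Besides $I_0,I_1$, it has voter states $A_0,A_1$, timer states $W_0,\dots,W_m$, an idle state $E$, ladder states $(b,\ell)$ for $b\in\{0,1\}$ and $0\le\ell\le D$, and terminal states $F_0,F_1$. This makes $m+2D+10$ states. All nonterminal states are communicating.

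An initiator that contacts a terminal node copies its state. Otherwise, an initiator in state $(b,D)$ turns its partner into $F_b$. In all remaining cases only the initiator may change, according to the following \emph{core rules}:
\begin{itemize}
\item $I_b$ becomes $A_b$ if the partner is in $I_0$ or $I_1$, and becomes $W_0$ otherwise.
\item $A_b$ becomes $E$ if the partner is in $A_{1-b}$.
\item For $j<m$, $W_j$ becomes $W_{j+1}$ if the partner is in $W_j$, and becomes $E$ otherwise.
\item $E$ becomes $W_m$ if the partner is in $W_m$ or in a ladder state.
\item $W_m$ becomes $(b,0)$ if the partner is in $A_b$.
\item For $\ell<D$, $(b,\ell)$ becomes $(b,\ell+1)$ if the partner is in $(b,\ell')$ with $\ell'\ge\ell$.
\end{itemize}

Theorem~\ref{thm:main}(b) uses the \emph{token protocol}. Let $H=\lceil 300L\log L\rceil$ and $N=100H$. A node is a \emph{token} with a bit and a stage in $\{0,\dots,N-1\}$, a \emph{sleeper} with a counter in $\{1,\dots,H\}$, or terminal. The state $I_b$ is the token of stage $0$ with bit $b$. For some $h\le H$, the stages below $h$ are called \emph{working} and the others \emph{waiting}. A schedule, fixed in Section~\ref{sec:token}, partitions the working stages into single \emph{copy} stages and pairs of consecutive stages called \emph{votes}. A node whose clock rings acts as follows.
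\begin{itemize}
\item A token at a copy stage $j$ contacts a partner and moves to stage $j+1$. Unless the partner is terminal or a token of stage at most $j$, the partner is overwritten by a token of stage $j+1$ with the initiator's bit.
\item A token at either stage of a vote $(j,j+1)$ contacts a partner. If the partner is a token of stage $j$, the initiator reads its bit and moves up one stage. Otherwise the initiator becomes a sleeper with counter $1$. At stage $j+1$ a token stores two bits, and on entering stage $j+2$ it keeps only the majority of its three bits.
\item A waiting token silently moves up one stage. From stage $N-1$ it moves to the terminal state $F_b$, where $b$ is its bit.
\item A sleeper with counter below $H$ silently increments it. A sleeper with counter $H$ \emph{polls}: it contacts a partner, copies the partner's state if that state is terminal, and otherwise resets its counter to $1$.
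\end{itemize}
This protocol has $O(H)$ states. In both protocols, the belief of a state is its (first) bit, or $0$ if it has none.

\subsection{Overview}

As in~\cite{BP}, we first study a system of differential equations and then return to the random process.

{\bf The ladder protocol.} Each rung roughly squares the density of the wrong bit, so two ladders of height $L$ would eliminate that bit. To save states, we let opposite voters cancel for time $\Theta(2^m)$ before most nodes start climbing. This replaces $m$ rungs of \emph{both} ladders by a \emph{single} timer with $m$ states. The result uses $2L-m+O(1)$ states and costs $O(n(2^m+L))$.

{\bf The token protocol.} Votes reduce the error but make tokens scarce, and copy stages replenish them. Tokens of earlier stages have priority, and the movement of tokens ignores their bits. Up to a negligible error, the equations for the stage densities are therefore triangular and independent of the input. This lets us choose the schedule in advance, so a token needs no counter other than its stage.

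{\bf Lower bounds.} A cheap protocol must soon move many nodes into states from which they never initiate contact. Producing such a state for the majority bit takes about $L$ states, all of which are fairly common at the time $T$ when this happens. Keeping the corresponding state for the other bit rare takes about $\log(\log(n)/T)$ further states. This gives Theorem~\ref{thm:lower}(a). For part (b), a moment inequality shows that when communication is sparse, gathering $\sqrt{\log n}$ inputs takes time $\Omega(L\log L)$. Meanwhile an undecided node cannot stay silent for more than $s$ rings.

\subsection{Related literature}

The closest works are~\cite{FHPR} and~\cite{BP}. The outline of the token protocol comes from~\cite{FHPR}, where a sparse set of experts alternates majority-of-three steps with doubling steps while the other nodes poll rarely. The priority rule and the precomputed schedule are what reduce the memory here. From the lower bound in~\cite{FHPR} we take the notion of a passive state and the coupon collector argument in Lemma~\ref{lem:passive}. Lemma~\ref{lem:produce} refines the density arguments of~\cite{DS,AAEGR,FHPR} by accounting for silent states.

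The ladder protocol combines three known devices. Cancellation of opposite opinions is analyzed in~\cite{DV}. The timer is a version of the junta election of G\k{a}sieniec and Stachowiak~\cite{GS}, followed by an epidemic. The ladders resemble the generations of Bankhamer, Els\"asser, Kaaser and Krnc~\cite{BEKK}, along which the ratio between opinions is repeatedly squared.

G\k{a}sieniec, Grodzicki and Stachowiak~\cite{GGS} recently used hierarchies of $O(L)$ levels as delays. They also prove that adaptive majority needs $2L-O(1)$ states when the input is counted in the state. That bound relies on recovery from arbitrary configurations, and their agents do not choose whether to communicate.

\section{Deterministic system}

From now on $\rho$ is fixed, $n$ is large, and implicit constants may depend on $\rho$. For a probability vector $x$ on $S$, the \emph{density} of a set $A\subseteq S$ is $x_A=\sum_{\sigma\in A}x_\sigma$. Let $r$ be the density of the communicating states. A node rings at rate $1$ and is contacted at rate $r$, so the \emph{deterministic system} of a protocol is
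\begin{equation}\label{eq:ode}
\dot x_\sigma=G_\sigma(x)-(1+r)x_\sigma,\qquad
G_\sigma(x)=\sum_{\substack{\alpha\text{ silent}\\ g(\alpha)=\sigma}}x_\alpha
+\sum_{\alpha\text{ comm.}}\ \sum_{\beta\in S}c_{\alpha\beta}^{\sigma}\,x_\alpha x_\beta .
\end{equation}
Here $c^\sigma_{\alpha\beta}\in\{0,1,2\}$ counts the occurrences of $\sigma$ in $\Lambda(\alpha,\beta)$, and $x(0)$ is the empirical distribution of the initial states.

On the probability simplex, the right side equals $\sum_{\alpha,\beta}x_\alpha x_\beta\Delta_{\alpha\beta}$, where $\Delta_{\alpha\beta}$ is the change in the state counts caused by a ring of $\alpha$ with potential partner $\beta$. Since $\|\Delta_{\alpha\beta}\|_1\le4$, this vector field is $8$-Lipschitz in $\ell^1$. The solution is unique and stays in the simplex. Since $r\le1$,
\begin{equation}\label{eq:persist}
x_\sigma(t+u)\ \ge\ e^{-2u}x_\sigma(t)+\int_0^u e^{-2(u-v)}G_\sigma(x(t+v))\,dv .
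\end{equation}

Call $\sigma$ a \emph{product} of a set $V\subseteq S$ if $\sigma=g(\alpha)$ for a silent $\alpha\in V$, or if $\sigma$ occurs in $\Lambda(\alpha,\beta)$ for some $\alpha,\beta\in V$ with $\alpha$ communicating.

\begin{lemma}\label{lem:produce}
Suppose every state in $V$ has density at least $e^{-a}$ at time $t$. Let $\sigma_1,\dots,\sigma_m$ be states, $k$ of them silent, such that each $\sigma_i$ is a product of $V\cup\{\sigma_1,\dots,\sigma_{i-1}\}$. Then at time $t+m$, every state in $V\cup\{\sigma_1,\dots,\sigma_m\}$ has density at least
\[
\exp\bigl(-(2a+12)\,2^m(3/4)^k\bigr).
\]
\end{lemma}
\begin{proof}
Set $a_0=b_0=a$ and $a_{i+1}=a_i+b_i+4$. Set $b_{i+1}=b_i+2$ if $\sigma_{i+1}$ is silent, and $b_{i+1}=a_{i+1}$ otherwise. Then $0\le b_i\le a_i$.

We claim that at time $t+i$, all states in $V\cup\{\sigma_1,\dots,\sigma_i\}$ have density at least $e^{-a_i}$, and the communicating ones have density at least $e^{-b_i}$. Assume this for $i$. By~\eqref{eq:persist}, these densities drop by a factor of at most $e^{2v}$ in time $v$. Hence $G_{\sigma_{i+1}}(x(t+i+v))\ge e^{-a_i-b_i-4v}$, and~\eqref{eq:persist} gives $x_{\sigma_{i+1}}(t+i+1)\ge e^{-a_{i+1}}$. The claim follows for $i+1$.

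The quantity $a_i+b_i+12$ at most doubles in each step. At a silent step it becomes $a_i+2b_i+18\le\frac32(a_i+b_i+12)$. This gives the stated bound on $a_m$.
\end{proof}

In Sections~\ref{sec:ladder}--\ref{sec:random} we take the majority bit to be $1$. Nothing is lost, since the transition rules of both protocols are symmetric in the two bits.

\section{The Ladder Protocol}\label{sec:ladder}

Given $s\ge L+\log L$, set
\[
L'=\lceil L+\log(7/\rho)\rceil,\qquad m=\max\{\lceil\log L\rceil,\ 2L'+30-s\},\qquad D_0=L'-m,\qquad D=D_0+10 .
\]
The protocol has $2L'+30-m\le s$ states. Moreover $m\le L-\log L+O(1)$, so $D_0>0$ and
\begin{equation}\label{eq:m}
L\le 2^m=O\bigl(L+\log^2(n)/2^s\bigr)=o(\log n).
\end{equation}

We begin with the deterministic system of the core rules alone, which has no terminal states. Let $Y^b_\ell$ be the density of $\{(b,\ell'):\ell'\ge\ell\}$ in this system. Each $Y_\ell^b$ is nondecreasing in time.

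\begin{lemma}\label{lem:core}
There is $T=O(2^m)$ such that $Y^1_D(T-40)\ge1/40$ and $Y^0_{D_0}(T)\le1/n$.
\end{lemma}
\begin{proof}
\emph{Voters.} Let $p_b$ be the fraction of inputs equal to $b$, and let $a_b$ be the density of $A_b$. The density of $I_b$ is $p_be^{-t}$, so $\dot a_b=p_be^{-2t}-a_0a_1$. Therefore
\[
a_1\ge a_1-a_0=(p_1-p_0)\,\frac{1-e^{-2t}}{2}\ge\frac\rho3\qquad\text{for }t\ge1 .
\]
For these times $\dot a_0\le e^{-2t}-\rho a_0/3$, which gives $a_0(t)=O(e^{-\rho t/3})$.

\medskip\noindent\emph{Timer.} The densities $w_j$ of the states $W_j$ start at zero and satisfy
\[
\dot w_0=e^{-t}(1-e^{-t})-w_0,\qquad \dot w_j=w_{j-1}^2-w_j\quad(0<j<m).
\]
If $\dot w=f-w$ with $w(0)=0$ and $f\ge0$, then $\sup w\le\int_0^\infty f=\int_0^\infty w$. Thus $\int_0^\infty w_0=1/2$, and induction gives $\int_0^\infty w_{j-1}^2\le2^{-2^j}$ for $1\le j\le m$.

Let $v$ be the density of $E$, and let $z$ be the total density of $W_m$ and the ladder states. Then $\dot z=w_{m-1}^2+vz$, so $z$ is nondecreasing and
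\begin{equation}\label{eq:z}
z(t)\le\min\{1,\,2^{-2^m}e^t\}\le\bigl(2^{-2^m}e^t\bigr)^{\rho/6}.
\end{equation}
In the other direction, Lemma~\ref{lem:produce} with $V=\{W_0\}$ at time $1$ gives $z(m+1)\ge\exp(-O(2^m))$. Also $\dot v+\dot z\ge w_0(1-w_0)\ge w_0/2$. Since $m\to\infty$, we get $v+z\ge1/5$ for $t\ge m$. From then on, $\dot z\ge z/10$ as long as $z\le1/10$. Hence $z$ reaches $1/10$ by time $O(2^m)$.

\medskip\noindent\emph{Ladders.} The remaining equations are
\[
\dot Y^b_0=(z-Y^0_0-Y^1_0)\,a_b,\qquad \dot Y^b_{\ell+1}=(Y^b_\ell-Y^b_{\ell+1})\,Y^b_\ell\quad(0\le\ell<D).
\]
By~\eqref{eq:z}, at all times
\begin{equation}\label{eq:wrong0}
Y^0_0\le\int_0^\infty za_0\,dt=O\bigl(2^{-\rho2^m/6}\bigr)=o(1).
\end{equation}
Once $z\ge1/10$, it follows that $Y_0^1$ reaches $1/20$ within $O(1)$ further time. Next,
\[
\frac{d}{dt}\sum_{\ell=1}^DY^1_\ell=\sum_{\ell<D}(Y^1_\ell-Y^1_{\ell+1})Y^1_\ell\ \ge\ \frac{(Y^1_0)^2-(Y^1_D)^2}{2}.
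\]
While $Y_0^1\ge1/20$ and $Y^1_D\le1/40$, the right side is at least a positive constant. The sum being differentiated is at most $D=O(2^m)$. So $Y^1_D(T_0)\ge1/40$ for some $T_0=O(2^m)$.

Let $T=T_0+40$. By monotonicity, $TY^0_{\ell+1}(T)\le(TY^0_\ell(T))^2$. By~\eqref{eq:wrong0}, $TY_0^0(T)\le2^{-\rho2^m/7}$. Consequently $Y^0_{D_0}(T)\le2^{-\rho2^{m+D_0}/7}\le1/n$.
\end{proof}

The terminal states only change the time scale of the core system.

\begin{proposition}\label{prop:ladder}
Let $T$ be as in Lemma~\ref{lem:core}, and let $q$ be the density of nonterminal states in the deterministic system of the ladder protocol. Then $\int_0^\infty q\le T$ and $q(t)\le e^{T-t/2}$. At all times, the set $\{(0,\ell):\ell\ge D_0\}$ has density at most $1/n$.
\end{proposition}
\begin{proof}
Write the core system as $\dot{\bar x}=Q(\bar x)$, where $Q$ is homogeneous quadratic and its coordinates sum to zero. In the full protocol, let $x$ be the vector of nonterminal densities and let $y$ be the density of $\{(0,D),(1,D)\}$. Every nonterminal node becomes terminal at the same rate $1-q+y$. Hence
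\[
\dot x=Q(x)-(1-q+y)x,\qquad \dot q=-(1-q+y)q,\qquad \frac{d}{dt}\Bigl(\frac xq\Bigr)=q\,Q\Bigl(\frac xq\Bigr).
\]
Therefore $x(t)=q(t)\,\bar x(\theta(t))$, where $\theta(t)=\int_0^tq$.

Since $1-q+y\ge1-q+qY_D^1(\theta)\ge Y_D^1(\theta)$, we have $\dot q\le-Y^1_D(\theta)\,\dot\theta$. Integrating gives $\int_0^{\theta(t)}Y_D^1\le1$. By Lemma~\ref{lem:core}, $\theta(t)\le T$ for all $t$. This proves the first claim, and the last follows from $Y^0_{D_0}(\theta(t))\le Y^0_{D_0}(T)$. Finally, $q$ is nonincreasing, so $q(2T)\le1/2$, and $\dot q\le-q/2$ after time $2T$.
\end{proof}

\section{The Token Protocol}\label{sec:token}

Set $\delta=L^{-2}$, $\gamma=1/3000$ and $T=6H$. Define $\varepsilon_0=(1-\rho)/2$ and $\varepsilon_{i+1}=3\varepsilon_i^2-2\varepsilon_i^3$. This sequence falls below $1/6$ in $O(1)$ steps, and $3\varepsilon_{i+1}\le(3\varepsilon_i)^2$. Hence $\varepsilon_{R_0}\le1/(2n)$ for some $R_0=L+O(1)$. The schedule will contain $R=R_0+10$ votes.

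Give a token of stage $j$ the weight $4^{-j}$. A ring replaces it by at most two tokens of stage $j+1$, which together have at most half its weight. So for any schedule, the total weight decays at rate at least $1/2$, and
\begin{equation}\label{eq:tail}
\text{the tokens of stage at most $j$ have density at most } 4^je^{-t/2}\text{ at time }t.
\end{equation}
The same argument bounds the expected fraction of such tokens in the random system.

\subsection{The Schedule}

Consider the \emph{reference protocol}, which differs from the token protocol only in that copy stages also overwrite $F_0$ and $F_1$. The bound~\eqref{eq:tail} holds for it too. Its stage densities satisfy $y_0=e^{-t}$ and, for $1\le i\le h$,
\begin{equation}\label{eq:stages}
\dot y_i=f_i-(1+\kappa_i)y_i,\qquad y_i(0)=0,\qquad \kappa_i=\sum_{j<i,\ j\text{ copy}}y_j\le1,
\end{equation}
where
\[
f_{j+1}=y_j\Bigl(2-\sum_{i\le j}y_i\Bigr)\ \text{ for a copy stage }j,\qquad
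f_{j+1}=y_j^2,\quad f_{j+2}=y_jy_{j+1}\ \text{ for a vote }(j,j+1).
\]
Thus the \emph{mass} $\mu_j=\int_0^\infty y_j$ depends only on the schedule below stage $j$, and not on the input. We can therefore build the schedule greedily. Let $j$ be the first unassigned stage.
\begin{itemize}
\item If fewer than $R$ votes have been placed, make $(j,j+1)$ a vote if $\mu_j\ge\delta$, and make $j$ a copy stage otherwise.
\item If $R$ votes have been placed, make $j$ a copy stage if $\mu_j<\gamma$. Otherwise stop and set $h=j$.
\end{itemize}
Since $\mu_0=1$, the schedule begins with a vote.

\begin{lemma}\label{lem:schedule}
The construction stops with $h\le H$. The copy stages have total mass at most $0.01$, and the working stages have total mass at most $5$.
\end{lemma}
\begin{proof}
We follow the construction as long as the stages are at most $H$.

\medskip\noindent\emph{Copy stages.} We prove by induction that the copy stages placed so far have total mass at most $0.01$, and that each of them satisfies
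\begin{equation}\label{eq:copy}
1.05\,\mu_j\le\mu_{j+1}\le2\mu_j .
\end{equation}
Let $j$ be a new copy stage, and consider the copy stages up to and including $j$. Those before the $R$-th vote contribute at most $H\delta=o(1)$. Those after it are consecutive and have masses below $\gamma$. By~\eqref{eq:copy} for the earlier stages, they contribute at most $21\gamma=0.007$. So the total is at most $0.01$.

Solving the linear equation~\eqref{eq:stages} now gives, for $1\le i\le j+1$,
\begin{equation}\label{eq:linear}
e^{-0.01}\int_0^\infty f_i\le\mu_i\le\int_0^\infty f_i,\qquad y_i(t+1)\ge e^{-1.01}y_i(t).
\end{equation}
The upper bound in~\eqref{eq:copy} follows. For the lower bound, note that
\[
\frac d{dt}\sum_{i\le j}y_i\le\sum_{i<j}(f_{i+1}-y_i).
\]
The term $i=0$ equals $-e^{-t}(1-e^{-t})$. The other terms from votes are nonpositive, and a copy stage $i$ contributes at most $y_i$. Hence for $t\ge1$,
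\[
1-\sum_{i\le j}y_i(t)\ge\tfrac12(1-e^{-1})^2-0.01\ge0.18 .
\]
By~\eqref{eq:linear}, $\int_1^\infty y_j\ge0.36\,\mu_j$. So $\mu_{j+1}\ge e^{-0.01}(1+0.18\cdot0.36)\mu_j\ge1.05\,\mu_j$.

\medskip\noindent\emph{Total mass.} For a vote $(j,j+1)$, equation~\eqref{eq:stages} shows that $\mu_{j+1}$ and $\sup y_{j+1}$ are both at most $\int_0^\infty y_j^2\le\mu_j$. If $\int_0^\infty y_j^2\le1/2$, it follows that $\mu_{j+2}\le\mu_j/2$. This condition holds at $j=0$, and it holds whenever $\mu_j\le1/2$. A stage that follows a copy stage has mass at most $2\gamma$. By induction, all masses after stage $0$ are at most $1/2$, and every vote satisfies $\mu_{j+1}\le\mu_j$ and $\mu_{j+2}\le\mu_j/2$.

A maximal run of consecutive votes starting at $j$ therefore has total mass at most $4\mu_j$. Either $j=0$, or $j-1$ is a copy stage and $\mu_j\le2\mu_{j-1}$. So the working stages have total mass at most $4+9\cdot0.01\le5$.

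\medskip\noindent\emph{Length.} Let $(j,j+1)$ be a vote, so that $\mu_j\ge\delta$. By~\eqref{eq:tail}, $\int_T^\infty y_j\le2\cdot4^He^{-3H}\le\delta/2$. Hence $y_j(t)\ge\delta/(2T)\ge\delta^2$ at some time $t$. All loss rates in~\eqref{eq:stages} are at most $2$. It follows in turn that $y_j=\Omega(\delta^2)$ on $[t,t+3]$, that $y_{j+1}=\Omega(\delta^4)$ on $[t+1,t+3]$, and that $y_{j+2}=\Omega(\delta^6)$ on $[t+2,t+3]$. Thus $\mu_{j+2}\ge\delta^7=L^{-14}$.

By~\eqref{eq:copy}, the vote is followed by at most $14\ln(L)/\ln(1.05)\le199\log L$ consecutive copy stages. Since $R(2+199\log L)\le0.7H$, the construction stops before reaching $H$.
\end{proof}

\subsection{Progress and Accuracy}

For $0\le i\le10$, let $B_i$ be the set of token states that store at least one $0$ and whose stage is preceded by exactly $R_0+i$ complete votes.

\begin{proposition}\label{prop:token}
In the deterministic system of the token protocol:
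\begin{itemize}
\item[(i)] the density of working tokens has integral at most $6$ over $[0,T]$;
\item[(ii)] the waiting tokens have density at least $0.8\gamma$ at time $T$;
\item[(iii)] the set $B_0$ has density at most $1/n$ at all times.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\tau$ be the density of $\{F_0,F_1\}$. In both the token protocol and the reference protocol, the stage densities satisfy $\dot y_{j+1}\le2y_j$, so $y_j(t)\le(2t)^j/j!$. Also $\dot\tau\le y_{N-1}+\tau$. Therefore
\[
\int_0^Ty_{N-1}\le\frac{(2T)^N}{N!}\le\Bigl(\frac{12e}{100}\Bigr)^{100H}\le e^{-100H},
\qquad \sup_{t\le T}\tau(t)\le e^{-94H}.
\]
The two vector fields differ by at most $2\tau$ in $\ell^1$. By Gr\"onwall's inequality, the two solutions differ on $[0,T]$ by at most $2Te^{-94H}e^{8T}\le e^{-40H}$. So (i) follows from Lemma~\ref{lem:schedule}.

In the reference protocol, the density $w$ of waiting tokens satisfies $\dot w=f_h-\kappa_hw-y_{N-1}$. By~\eqref{eq:stages} and~\eqref{eq:tail}, $\int_0^Tf_h\ge\int_0^Ty_h\ge\gamma-o(1)$. Thus $w(T)\ge e^{-0.01}\gamma-o(1)$, which gives (ii).

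For (iii), we claim that the density of each stage is split among the possible stored bits in proportions that do not depend on time. This holds at stage $0$. It passes to each later stage because the inflow is then split in fixed proportions, while the loss rate ignores the bits. A copy stage preserves the proportions. If the proportion of zeros entering a vote $(j,j+1)$ is $\varepsilon$, then the two bits at stage $j+1$ have the product distribution, and the proportion of zeros at stage $j+2$ is $3\varepsilon^2-2\varepsilon^3$. This map is increasing on $[0,1]$, so $B_0$ has density at most $2\varepsilon_{R_0}\le1/n$.
\end{proof}

\section{Random System}\label{sec:random}

Let $X(t)$ be the empirical distribution of the states of the $n$ nodes, and set
\[
t_*=\frac{\ln n}{100}.
\]
The following is a quantitative form of Kurtz's approximation~\cite{Kurtz}. We include the proof because the number of states grows with $n$.

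\begin{lemma}\label{lem:approx}
Consider a protocol with at most $L^2$ states, an input, and a set $A\subseteq S$. W.h.p., for all $t\le t_*$ we have $\|X(t)-x(t)\|_1\le n^{-1/3}$, and the number of rings of nodes in $A$ during $[0,t]$ is $n\int_0^tx_A+o(n)$. The error terms are uniform in the protocol, the input and $A$.
\end{lemma}
\begin{proof}
Sampling two nodes with and without replacement gives laws at $\ell^1$ distance at most $2/n$. So the drift of $X$ differs from the vector field in~\eqref{eq:ode} by at most $8/n$. The process jumps at rate at most $n$, and by at most $4/n$ in norm. By the Doob and Cauchy--Schwarz inequalities, its martingale part $M$ satisfies
\[
\mathbb E\sup_{t\le t_*}\|M(t)\|_1^2\le64L^2t_*/n .
\]
Thus w.h.p.\ $\|M\|_1\le n^{-0.45}$ on $[0,t_*]$. Gr\"onwall's inequality then gives $\|X-x\|_1\le2n^{-0.45}e^{8t_*}\le n^{-1/3}$. The number of rings in $A$, minus $n\int_0^tX_A$, is a martingale with variance at most $nt_*$. Doob's inequality gives the second claim.
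\end{proof}

This approximation cannot show that a state is never visited. The ten extra rungs and the ten extra votes serve that purpose.

\begin{lemma}\label{lem:square}
Let $B_0,\dots,B_{10}$ be sets of states. Suppose that for each $i<10$, the number of nodes in $B_{i+1}$ is always at most $n^{o(1)}$ times the number of communications so far between two nodes in $B_i$. If w.h.p.\ $X_{B_0}(t)\le n^{-1/400}$ for all $t$, then w.h.p.\ no node enters $B_{10}$ by time $\ln^2n$.
\end{lemma}
\begin{proof}
Suppose that w.h.p.\ $X_{B_i}\le n^{-a}$ on $[0,\ln^2n]$, where $a>0$ is a constant. Until this bound first fails, communications within $B_i$ occur at rate at most $n^{1-2a}$. By Markov's inequality, w.h.p.\ there are at most $n^{1-1.95a}$ of them in this interval, and so $X_{B_{i+1}}\le n^{-1.9a}$ there. Since $1.9^{10}>400$, ten applications give $X_{B_{10}}<1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
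Apply Lemma~\ref{lem:approx} and Proposition~\ref{prop:ladder}, where $T=O(2^m)=o(\log n)$. W.h.p.\ there are at most $nT+o(n)$ communications up to time $t_*$, and at that time at most $n^{1-1/400}$ nodes are nonterminal.

Afterwards, each ring of a nonterminal node makes it terminal with conditional probability at least $1/2$. So w.h.p.\ there are $o(n)$ further communications, and all nodes are terminal by time $t_*+2\ln n$. By~\eqref{eq:m}, the number of communications is as claimed.

For correctness, apply Lemma~\ref{lem:square} to the sets $\{(0,\ell):\ell\ge D_0+i\}$ for $0\le i\le10$. A node enters one of these sets, other than the first, only through a communication between two nodes of the preceding set. The bound on the first set holds up to $t_*$ by Proposition~\ref{prop:ladder} and Lemma~\ref{lem:approx}. It holds later because so few nodes are nonterminal. Hence w.h.p.\ the state $(0,D)$ does not appear before the protocol ends, and neither does $F_0$.
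\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use the notation of Section~\ref{sec:token}. A token and its descendants through copying number at most $2^H=n^{o(1)}$, and together they initiate at most $2^H$ communications.

\medskip\noindent\emph{Communication.} By Proposition~\ref{prop:token}, Lemma~\ref{lem:approx} and~\eqref{eq:tail}, the following hold w.h.p. Tokens initiate at most $7n$ communications up to time $T$. At time $T$ there are at least $0.7\gamma n$ waiting tokens and at most $(4^He^{-3H}+n^{-1/3})n$ working tokens. Since $8<e^3$, tokens then initiate only $o(n)$ communications after $T$. In particular, only $o(n)$ waiting tokens are overwritten after $T$.

W.h.p.\ all but $o(n)$ nodes ring at least $N$ times during $[T,T+2N]$. So at time $T+2N=206H$, at least $\gamma n/2$ nodes are terminal. Each poll uses up $H$ rings of the polling node, so w.h.p.\ there are at most $207n$ polls by that time. Each later poll succeeds with conditional probability at least $\gamma/2$, and at most $n$ polls can succeed. Hence w.h.p.\ there are at most $4n/\gamma$ later polls. The total is $O(n)$.

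\medskip\noindent\emph{Time.} The expected number of tokens at time $3\ln n$ is at most $4^Nn^{-1/2}=o(1)$. So w.h.p.\ only sleepers and terminal nodes remain. Consider the next two intervals of length $16\ln n$. By a Chernoff bound, w.h.p.\ every node rings at least $8\ln n$ times in each. A node that remains a sleeper throughout one of them then fails at least $k=\lfloor8\ln(n)/H\rfloor$ polls in it.

In the first interval, a given node fails $k$ polls with probability at most $(1-\gamma/2)^k=o(e^{-H})$. By Markov's inequality, w.h.p.\ at most $e^{-H}(n-1)$ sleepers remain at its end. In the second interval, the corresponding probability is then at most $e^{-Hk}\le n^{-7}$. Thus w.h.p.\ all nodes are terminal by time $35\ln n$.

\medskip\noindent\emph{Correctness.} A token leaves a vote with bit $0$ only if at least two of its three bits are $0$. In one of its two communications, it therefore read a $0$ while already storing a $0$. So the sets $B_i$ of Section~\ref{sec:token} satisfy the first hypothesis of Lemma~\ref{lem:square}, with factor $2^H$.

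Up to time $t_*$, the bound on $X_{B_0}$ follows from Proposition~\ref{prop:token}(iii) and Lemma~\ref{lem:approx}. After $t_*$, w.h.p.\ the fraction of all tokens never exceeds $2^H(4^Ne^{-t_*/2}+n^{-1/3})\le n^{-1/400}$. The set $B_{10}$ contains all waiting states with bit $0$. Hence w.h.p.\ $F_0$ does not appear before the protocol ends.
\end{proof}

\section{Lower Bounds}

Fix a protocol as in Theorem~\ref{thm:lower}, and discard the states that cannot be obtained from $\{I_0,I_1\}$ by repeatedly taking products. We may assume
\begin{equation}\label{eq:assume}
s\le L^2\qquad\text{and}\qquad sK\le\frac{\ln n}{3000},
\end{equation}
since otherwise both claims hold. Let $p=\lceil(1+\rho)n/2\rceil/n$. Let $x^b$ be the deterministic solution when a fraction $p$ of the inputs equal $b$, and let $r^b$ be its density of communicating states.

\subsection{Passive States}

A state $\sigma$ is \emph{passive} if $\sigma,g(\sigma),g^2(\sigma),\dots$ are all silent. A passive state is \emph{bad for $b$} if this sequence has belief $1-b$ infinitely often. Every passive state is bad for at least one bit.

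\begin{lemma}\label{lem:passive}
For each $b$ we have $\int_0^{t_*}r^b\le2K$. If $\sigma$ is bad for $b$, then $x^b_\sigma(t)\le n^{-1/4}$ for all $t\le t_*$.
\end{lemma}
\begin{proof}
By~\eqref{eq:persist}, the state $I_{1-b}$ has density at least $(1-p)n^{-1/50}$ at time $t_*$. By Lemma~\ref{lem:approx}, w.h.p.\ consensus has not been reached by then, while $n\int_0^{t_*}r^b-o(n)$ communications have been made. This proves the first claim.

Suppose $x^b_\sigma(t)>n^{-1/4}$. Then w.h.p.\ we can mark $\lceil\sqrt n\rceil$ nodes in state $\sigma$ at time $t$. A marked node stays silent until it is contacted. So each communication hits each marked node not yet contacted with probability $1/(n-1)$, as in coupon collecting. Consider the next $J=\lceil n\ln(n)/10\rceil$ communications, adding dummy draws if fewer occur. The number of marked nodes that they miss has mean $n^{0.4-o(1)}$ and variance at most its mean. So w.h.p.\ there is a set $B$ of $\lceil n^{1/4}\rceil$ missed nodes.

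If fewer than $J$ communications occur, the nodes of $B$ have the wrong belief at arbitrarily late times, and consensus is never reached. Otherwise, consider the unit time interval after the $J$-th communication. Generate rings and potential partners by independent Poisson processes of rate $1/(n-1)$ on ordered pairs of nodes. For $v\in B$, consider the event that in this interval $v$ is nobody's potential partner, and $v$ rings at least $s$ times with potential partners outside $B$. These events are independent, and each has probability at least $e^{-2}2^{-s}/s!=n^{-o(1)}$. W.h.p.\ one of them occurs, and then the corresponding node shows the wrong belief during the interval.

Thus w.h.p.\ consensus is either never reached or costs at least $J>Kn$, a contradiction.
\end{proof}

The next lemma limits how long nodes can wait without becoming passive.

\begin{lemma}\label{lem:idle}
Let $T\le t_*$, and suppose that the passive states have density at most $1/2$ in $x^b$ during $[0,T)$. If $U\subseteq S$ contains $k$ silent states and $\int_0^Tx^b_{S\setminus U}\le1$, then $T\le12(k+1)K$.
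\end{lemma}
\begin{proof}
Let $U'$ be the set of silent states in $U$ that are not passive. For $\sigma\in U'$, let $\phi(\sigma)\in\{1,\dots,k\}$ be the number of iterations of $g$ needed to leave $U'$. Set $\phi=0$ elsewhere, and let $\Phi=\sum_\sigma\phi(\sigma)x^b_\sigma$.

A ring in $U'$ lowers $\phi$ by one, and a ring in a passive state leaves it at zero. A silent ring outside $U$ raises it by at most $k$. A communication raises the total over its two nodes by at most $2k$. Hence
\[
\dot\Phi\le-x^b_{U'}+kx^b_{S\setminus U}+2kr^b .
\]
Since $0\le\Phi\le k$, Lemma~\ref{lem:passive} gives $\int_0^Tx^b_{U'}\le2k+4kK\le6kK$. On $[0,T)$ we have $1/2\le x^b_{U'}+x^b_{S\setminus U}+r^b$. Integrating gives $T/2\le6kK+1+2K\le6(k+1)K$.
\end{proof}

Let $T_b$ be the first time at which the passive states have density at least $1/2$ in $x^b$. Lemma~\ref{lem:idle} with $U=S$ and $T=\min\{T_b,t_*\}$, together with~\eqref{eq:assume}, gives
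\begin{equation}\label{eq:Tb}
T_b\le24sK,\qquad T_b+s<t_* .
\end{equation}
Some passive state has density at least $1/(2s)$ in $x^0(T_0)$. By Lemma~\ref{lem:passive} it is not bad for $0$. Thus $S$ contains a state that is bad for $1$. For the rest of this section, write $T=T_1$.

\subsection{The Exponential Tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\epsilon=e^{-7T}/(4s)$, and call a state $\sigma$ \emph{common} if $x^1_\sigma(T)\ge\epsilon$. Starting from $\{I_0,I_1\}$, keep adding common states that are products of the current set, for as long as this is possible. Let $U$ be the final set, and let $k$ be the number of silent states in it.

We first bound $z=x^1_{S\setminus U}$, which starts at zero. If $\sigma$ is not common, then~\eqref{eq:persist} gives $\int_0^TG_\sigma(x^1)\le e^{2T}\epsilon$. If $\sigma\notin U$ is common, then it is not a product of $U$, so every term of $G_\sigma$ involves a state outside $U$. The sum of $G_\sigma(x^1)$ over all such states $\sigma$ is at most $4z$. Hence for $t\le T$,
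\[
z(t)\le s\epsilon e^{2T}+4\int_0^tz,\qquad\text{and so}\qquad z(t)\le s\epsilon e^{6T}=\tfrac14e^{-T}.
\]
In particular $\int_0^Tz\le1$, and Lemma~\ref{lem:idle} gives
\begin{equation}\label{eq:lb1}
T\le12(k+1)K .
\end{equation}

Also $z(T)\le1/4$, so some passive state in $U$ has density at least $1/(4s)$ in $x^1(T)$. It is not bad for $1$, so it is bad for $0$. Apply Lemma~\ref{lem:produce} to $x^0$, starting from $\{I_0,I_1\}$ at time $0$ and adding the other states of $U$. At least $k-2$ of the added states are silent. Comparing with Lemma~\ref{lem:passive} gives
\begin{equation}\label{eq:lb2}
2^{|U|}(3/4)^k=\Omega(\log n).
\end{equation}

Now apply Lemma~\ref{lem:produce} to $x^1$, starting from $U$ at time $T$ and adding all of $S\setminus U$. By~\eqref{eq:persist}, $I_0$ and $I_1$ have density at least $(1-p)e^{-2T}$ at time $T$. The other states of $U$ are common, so we may take $a=O(T+\ln s)$. Since $S$ contains a state that is bad for $1$, Lemma~\ref{lem:passive} and~\eqref{eq:Tb} give
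\begin{equation}\label{eq:lb3}
(T+\ln s)\,2^{s-|U|}=\Omega(\log n).
\end{equation}

Multiply~\eqref{eq:lb2} by~\eqref{eq:lb3} and substitute~\eqref{eq:lb1}. As $(k+1)(3/4)^k$ is bounded, we obtain
\[
K+\ln s=\Omega\bigl(\log^2(n)/2^s\bigr).
\]
For $s\le2L-\log L$ we have $\log^2(n)/2^s\ge L$ and $\ln s=o(L)$, so the term $\ln s$ can be dropped.
\end{proof}

\subsection{The Memory Needed for Linear Cost}

Let $M=\lceil\sqrt{\log n}\,\rceil$. For the analysis only, give each node a \emph{size}, initially $1$, that counts the inputs it has gathered. Silent steps preserve the size. When nodes of sizes $w$ and $w'$ communicate, both receive size $\min\{w+w',M\}$. This defines a protocol on $S\times\{1,\dots,M\}$. Its deterministic solution $x^b_{\sigma,w}$ has marginal $x^b_\sigma$.

A node of small size cannot distinguish the two inputs well.

\begin{lemma}\label{lem:change}
Let $\lambda=(1-p)/p$. For all $\sigma$, all $w<M$ and all $t$,
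\[
x^0_{\sigma,w}(t)\ge(\lambda e^{-t})^w\,x^1_{\sigma,w}(t).
\]
\end{lemma}
\begin{proof}
Denote the right side by $\tilde x_{\sigma,w}(t)$. The inequality holds at $t=0$. For $w<M$, the gain $G_{\sigma,w}$ is a nonnegative combination of terms $x_{\alpha,w}$ and $x_{\alpha,w'}x_{\beta,w-w'}$. Therefore
\[
\dot{\tilde x}_{\sigma,w}=G_{\sigma,w}(\tilde x)-(1+r^1+w)\tilde x_{\sigma,w}\le G_{\sigma,w}(\tilde x)-(1+r^0)\tilde x_{\sigma,w}.
\]
Assume the lemma for all sizes below $w$. Then the differences $u_\sigma=x^0_{\sigma,w}-\tilde x_{\sigma,w}$ satisfy
\[
\dot u_\sigma\ge\sum_{\alpha\text{ silent},\ g(\alpha)=\sigma}u_\alpha-(1+r^0)u_\sigma .
\]
This linear system has nonnegative off-diagonal coefficients, so $u$ stays nonnegative. The lemma follows by induction on $w$.
\end{proof}

Let $\nu_j=\sum_{\sigma,w}w^jx^1_{\sigma,w}$ be the $j$-th moment of the size. Sparse communication makes the mean size grow slowly.

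\begin{lemma}\label{lem:moment}
For every integer $d\ge2$,
\[
\ln\nu_1(T)\le d+2+\frac{2T}{d}+2^{d+2}\sqrt{2KT}.
\]
\end{lemma}
\begin{proof}
Write $r=r^1$ and $\Phi=\nu_d^{1/d}$, so that $\nu_j\le\Phi^j$ for $j\le d$. A communication between sizes $w$ and $w'$ raises their sum by at most $w+w'$. By Cauchy--Schwarz,
\[
\dot\nu_1\le\sqrt{r\nu_2}+r\nu_1\le2\sqrt r\,\Phi .
\]
The same communication raises the sum of their $d$-th powers by at most
\[
2(w+w')^d-w^d-(w')^d\le w^d+(w')^d+2^{d+1}\bigl(w^{d-1}w'+w(w')^{d-1}\bigr).
\]
Averaging the right side over all pairs of states, whether or not the first is communicating, gives $\dot\nu_d\le2\nu_d+2^{d+2}\nu_{d-1}\nu_1$. Hence $\dot\Phi\le\frac2d(\Phi+2^{d+1}\nu_1)$. The potential $\Psi=\Phi+2^{d+1}\nu_1$ therefore satisfies
\[
\dot\Psi\le\Bigl(\frac2d+2^{d+2}\sqrt r\Bigr)\Psi,\qquad\Psi(0)=1+2^{d+1}.
\]
Finally, $\nu_1\le\Psi$, and $\int_0^T\sqrt r\le\sqrt{2KT}$ by Lemma~\ref{lem:passive}.
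\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $s<L$, part (a) gives $sK=\Omega(\log n)$. So let $s\ge L$, and suppose for a contradiction that $sK\le L\log(L)/1000$. Then $K\le\log L$, and $T\le0.024L\log L$ by~\eqref{eq:Tb}.

Consider a passive state $\sigma$. If it is bad for $1$, then $x^1_\sigma(T)\le n^{-1/4}$. Otherwise it is bad for $0$, and Lemmas~\ref{lem:passive} and~\ref{lem:change} give
\[
\sum_{w<M}x^1_{\sigma,w}(T)\le(e^T/\lambda)^M\,n^{-1/4}=n^{-1/4+o(1)}.
\]
The passive states have total density at least $1/2$ in $x^1(T)$. So the size $M$ has density at least $1/2-o(1)$, and
\[
\ln\nu_1(T)\ge\ln(M/3)\ge L/3 .
\]
On the other hand, Lemma~\ref{lem:moment} with $d=\lceil\frac14\log L\rceil$ gives
\[
\ln\nu_1(T)\le0.192L+O\bigl(L^{3/4}\log L\bigr).
\]
These bounds are incompatible for large $n$.
\end{proof}

\section{Concluding Remarks}

Our results leave open the order of the optimal cost for $2L-\log L<s<CL\log L$. In this range the cost is $O(nL)$ by Theorem~\ref{thm:main}(a). When $s=o(L\log L)$, it is $\Omega(nL\log(L)/s)$ by Theorem~\ref{thm:lower}(b).

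All of our bounds are asymptotic in $n$, and we have not optimized the constants. Both protocols use $n$ and $\rho$ to set their parameters. It would be interesting to determine how the thresholds move when the advantage $\rho$ tends to zero with $n$.

\end{document}
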